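# How Many Backups Does the Strassen Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pluto codes protect fast matrix multiplication by computing one checksum per straggler. We ask whether that many workers are necessary. Each worker multiplies a linear combination of entries of $A$ by a linear combination of entries of $B$, and decoding is linear. Over the real or complex numbers, the answers are as follows.

(A) Multiplying $2\times2$ matrices despite any $e=0,1,2,3,4,5,\dots$ stragglers takes exactly $7,9,11,12,13,14,\dots$ workers.

(B) If seven workers must compute Strassen's products, it takes exactly $7,9,11,12,14,15,\dots$ workers. From $e=3$ on, this requires new codes. The first is a $[12,9,4]$-MDS code.

(C) For $n=2^k$ and $e\le n$, the $7^k$ products of the Strassen recursion need exactly $en$ backups. If recursive calls may change bases, then $O(ne^{0.904})$ backups suffice for $e\le n^2/8$.

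The lower bounds hold over every field.

## 1. Introduction

A *manager* wants the product $C=AB$ of two large block matrices. It hands one block multiplication to each of several *workers*, knowing that a few of them, the *stragglers*, will not answer in time. So it orders more products than it needs.

For $2\times2$ block matrices and no stragglers, seven products are sufficient [Str69] and necessary [Win71]. This paper determines what replaces the number seven when there are $e$ stragglers.

### 1.1. Coded fast multiplication

Checksums for matrix products go back to Huang and Abraham [HA84]. Wang and Duursma [WD20] attached them to fast algorithms through the identity $gCh=(gA)(Bh)$, where $g$ is a row and $h$ is a column. Their *Pluto codes* extend Strassen's seven workers to $9$, $11$, and $13$, which withstand one, two, and three stragglers. For $n\times n$ matrices each checksum costs $n$ workers. Their *Charon* variant computes matrix-valued checksums by fast multiplication.

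Polynomial interpolation gives other schemes [DFH+20, YMA20]. In the $2\times2$ case, the *entangled polynomial code* (EPC) of [YMA20] uses $9+e$ workers and abandons Strassen's products. A second code in [YMA20] can keep those products and uses $13+e$ workers.

Güney and Arslan [GA22] combine two Strassen-like algorithms on $14$ to $16$ workers. Recently, Spiizer [Spi27] protected the whole $n\times n$ recursion against $e$ adversarial faults. That scheme also spends $en$ extra products on the multiplication phase.

### 1.2. Beyond constructions

Much less is known about necessity. In [YMA20], EPC is shown to be optimal for matrix–vector shapes, and in general the best recovery threshold is placed between the bilinear rank $R$ and $2R-1$. For $2\times2$ matrices we know of no earlier lower bound beyond $7+e$ workers.

This work closes the $2\times2$ gap for every $e$, both when the workers are unconstrained (Theorem 5) and when they must include Strassen's seven (Theorem 12, whose case $e=3$ restricts the field). The first two Pluto codes are optimal. The third is not, because Strassen's products also determine the three middle coefficients of a product of two cubics, and five workers can check all three.

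For the recursion, the price $en$ is optimal as long as $e\le n$ (Theorem 13). It drops asymptotically once the recursive calls work in different bases (Theorem 15).

### 1.3. Complexity convention

We count entry multiplications only, one per worker, as in [WD20]. A *scheme* of type $\langle\ell,m,n\rangle$ over a field $\mathbb F$ is a list of pairs $(a_s,b_s)$ of linear forms, on $\ell\times m$ and $m\times n$ matrices, such that every entry of $AB$ is a linear combination of the bilinear forms $a_s(A)b_s(B)$. We call $a_s$ and $b_s$ the *left* and *right factors* of worker $s$. These are the linear codes of [YMA20].

A scheme is *$e$-resilient* if it remains a scheme after any $e$ workers are erased. Extending the field or rescaling a factor does not affect resilience. Deleting a worker lowers it by at most one.

An *algorithm* $\langle\ell,m,n;r\rangle$ is an identity $AB=\sum_{s=1}^r a_s(A)b_s(B)Z_s$. The $Z_s$ are its *decoding matrices*. Workers added to an algorithm are *backups*. They may compute any products, and they may straggle too.

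### 1.4. Organization of the paper

Section 2 turns schemes into codes. Section 3 settles the unconstrained problem. Section 4 constructs new backups for Strassen. Section 5 proves them optimal. Section 6 treats the recursion. Section 7 tabulates the outcome.

## 2. Schemes Seen as Codes

Fix a scheme with $N$ workers. Vectors in $\mathbb F^N$ are multiplied coordinatewise, and a vector is *invertible* if it has no zero coordinate. Put
$$u(A):=(a_s(A))_s,\qquad v(B):=(b_s(B))_s .$$
Let $U$ and $V$ be the images of these maps. The *code* $\mathcal C$ of the scheme is the span of all $u(A)v(B)$. There is a linear map $\delta$ on $\mathcal C$ with
$$\delta\bigl(u(A)v(B)\bigr)=AB .$$
In particular $u$ and $v$ are injective. If the scheme consists of an algorithm and backups, then $\delta z=\sum_{s\le r}z_sZ_s$.

A set of workers can be erased exactly when $\delta$ kills every codeword supported in that set. Hence *a scheme is $e$-resilient if and only if $\delta$ kills all codewords of weight at most $e$.*

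The first lemma is the checksum construction of [WD20]; see also [Spi27]. We include a proof in the form we need.

**Lemma 1.** *Over an infinite field, adding $m$ suitable workers to an $e$-resilient scheme of type $\langle\ell,m,n\rangle$ makes it $(e+1)$-resilient.*

*Proof.* Take a set of $e+1$ old workers. The codewords supported there have an image under $\delta$ of dimension at most one, because those vanishing at one chosen worker are killed. Choose $g,h$ so that $Z\mapsto gZh$ is injective on each of these finitely many images. Add the $m$ summands of $(gA)(Bh)$.

If a new worker is erased, then at most $e$ old ones are. Otherwise $gCh$ is known, and it removes the remaining ambiguity. ∎

**Lemma 2.** *If an $e$-resilient scheme has a codeword of weight $j$ with $1\le j\le e$, then deleting its support leaves an $(e-j+1)$-resilient scheme.*

*Proof.* Call the word $z$. Let $z'$ be a codeword supported on the support of $z$ and $e-j+1$ further workers. Some $z'-cz$ has weight at most $e$, so $\delta z'=c\,\delta z=0$. ∎

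The next lemma supplies the parity checks used in the two main converses.

**Lemma 3.** *An $e$-resilient scheme over an infinite field has an $e$-dimensional subspace $H\subseteq\mathcal C^\perp$ with these properties.*

*(a) If $|S|\le e$ and $S$ supports no nonzero codeword, then $H|_S=\mathbb F^S$.*

*(b) If $h\in H$ is nonzero, multiplication by $h$ is injective on $U$ and on $V$.*

*Proof.* The codewords supported in a set $S$ are the linear relations among the $S$-columns of a parity-check matrix. If these columns have rank less than $e$, the relations are spanned by those of weight at most $e$. Thus
$$\dim\mathcal C^\perp|_S<e\quad\Longrightarrow\quad\delta\text{ kills all codewords supported in }S. \tag{1}$$
Since $\delta\ne0$, this gives $\dim\mathcal C^\perp\ge e$. A generic $e$-dimensional $H\subseteq\mathcal C^\perp$ satisfies $\dim H|_S=\min(e,\dim\mathcal C^\perp|_S)$ for all $S$. This gives (a).

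For (b), the zero set of $h$ satisfies the hypothesis of (1). If $hu(A)=0$, then every $u(A)v(B)$ is supported in that set. So $AB=0$ for all $B$, and $A=0$. The same argument applies to $V$. ∎

## 3. Ten Workers and Two Erasures

Until Section 6, all schemes have type $\langle2,2,2\rangle$. The unconstrained problem reduces to one impossibility.

**Proposition 4.** *Over any field, a $2$-resilient scheme has at least eleven workers.*

*Proof.* Assume $\mathbb F$ algebraically closed. Take a $2$-resilient scheme with the least number $N$ of workers, and suppose $N\le10$. By Lemma 2 it has no codeword of weight one. So the plane $H$ of Lemma 3 contains an invertible vector. After rescaling the right factors, $H=\operatorname{span}(1,t)$, where $1$ is the all-ones vector.

*Step 1: a relation from $t$.* Both $U$ and $tU$ lie in $V^\perp$, which has dimension at most $6$. So the map $U\to V^\perp/U$ given by multiplication by $t$ has a kernel of dimension at least $2$. The same holds with $U$ and $V$ exchanged. Hence there are independent matrices $A_1,A_2$, independent matrices $B_1,B_2$, and matrices $A_i',B_j'$ with
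$$t\,u(A_i)=u(A_i'),\qquad t\,v(B_j)=v(B_j').$$
Apply $\delta$ to $u(A_i')v(B_j)=u(A_i)v(B_j')$. We get $A_i'B_j=A_iB_j'$, that is,
$$\begin{bmatrix}A_1&A_1'\\A_2&A_2'\end{bmatrix}\begin{bmatrix}B_1'&B_2'\\-B_1&-B_2\end{bmatrix}=0 .$$
One of these $4\times4$ matrices has rank at most $2$. By the symmetry $(A,B)\mapsto(B^\top,A^\top)$, we may assume it is the first. Then
$$A_i=Y_iM,\qquad A_i'=Y_iM'$$
for some $2\times2$ matrices $Y_1,Y_2,M,M'$.

The map $u$ sends $(c_1Y_1+c_2Y_2)(\alpha M+\beta M')$ to $(\alpha+\beta t)\,u(c_1A_1+c_2A_2)$. By Lemma 3(b), this is nonzero when $(c_1,c_2)$ and $(\alpha,\beta)$ are. So $\mathcal Y:=\operatorname{span}(Y_1,Y_2)$ and $\mathcal M:=\operatorname{span}(M,M')$ are planes, and
$$YK\ne0\quad\text{for all nonzero }Y\in\mathcal Y,\ K\in\mathcal M. \tag{2}$$
Each plane contains a matrix of rank one, since $\mathbb F$ is algebraically closed.

*Step 2: a relation from $t^2$.* The vectors $1,t,t^2$ are independent. Indeed, a nontrivial combination factors as $hh'$ with $h,h'\in H$ nonzero. Then $h'u(A_1)$ is a nonzero element of $U$, so $hh'u(A_1)\neq0$.

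Every vector $u(A_1)v(X_1)+u(A_2)v(X_2)$ is orthogonal to $1,t,t^2$, because both it and its product with $t$ are codewords. The pairs $(X_1,X_2)$ form a space of dimension $8>N-3$. So some nonzero pair gives the zero vector. Apply $\delta$ to this relation and to its product with $t$, and take a nonzero column of $\left[\begin{smallmatrix}X_1\\X_2\end{smallmatrix}\right]$. We obtain $\xi_1,\xi_2\in\mathbb F^2$, not both zero, with
$$Y_1K\xi_1+Y_2K\xi_2=0\quad\text{for all }K\in\mathcal M. \tag{3}$$

*Step 3: the two conflict.* Write a rank-one element of $\mathcal M$ as a column $p$ times a row $q$. By (2), $Y_1p$ and $Y_2p$ are independent. So (3) gives $q\xi_1=q\xi_2=0$. Thus $\xi_i=c_i\xi$ for one nonzero vector $\xi$. The nonzero matrix $Y:=c_1Y_1+c_2Y_2$ satisfies $YK\xi=0$ for all $K\in\mathcal M$.

Suppose $Y$ has rank one. Then $YM$ and $YM'$ have the same image and the same kernel, so they are proportional. This contradicts (2).

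Suppose $Y$ is invertible. Then $\mathcal M$ is the plane of all matrices that kill $\xi$. It contains $p'q$ for every column $p'$. Taking $p'\neq0$ in the kernel of a rank-one element of $\mathcal Y$ contradicts (2). ∎

**Theorem 5.** *Over an infinite field, the least number of workers in an $e$-resilient scheme of type $\langle2,2,2\rangle$ is $7+e+\min(e,2)$. The lower bound holds over every field.*

*Proof.* Lemma 1, applied to Strassen's algorithm, gives $7+2e$ workers. EPC gives $9+e$: with indices in $\{0,1\}$, evaluate
$$\Bigl(\sum A_{ij}z^{2i+j}\Bigr)\Bigl(\sum B_{jk}z^{1-j+4k}\Bigr)$$
at distinct points. This polynomial has degree $8$, and $C_{ik}$ is its coefficient at $z^{1+2i+4k}$.

For the lower bound, pass to an infinite field. If $e\ge2$, delete $e-2$ workers. If $e<2$, add $2(2-e)$ workers by Lemma 1. Then apply Proposition 4. ∎

Remark: The proof never uses Winograd's theorem that seven products are necessary. That theorem reappears as the case $e=0$.

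**Corollary 6.** *Over an infinite field, the optimal linear recovery threshold for type $\langle2,2,2\rangle$ is $7$ with seven workers, $8$ with eight or nine workers, and $9$ with ten or more.*

The next section brings Strassen's products back.

## 4. New Backups for Strassen

### 4.1. Hub and hexagon

We write the algorithm so as to display its known symmetry of order three [Bur14; WD20, Appendix B]. Take the bases
$$\begin{aligned}
x&:=A_{11}+A_{22},&x_0&:=A_{11},&x_1&:=A_{22}-A_{12},&x_2&:=A_{21}+A_{22},\\
y&:=B_{11}+B_{22},&y_0&:=B_{22}-B_{12},&y_1&:=B_{21}+B_{22},&y_2&:=B_{11}.
\end{aligned}$$
Up to signs, and with indices modulo $3$, Strassen's products are
$$O:=xy,\qquad P_i:=x_iy_i,\qquad Q_i:=(x_i-x)(y_{i+1}-y).$$
They are linearly independent, and
$$\begin{aligned}
C_{11}&=O-P_1-Q_0-Q_1,&C_{12}&=Q_1-P_0,\\
C_{21}&=P_2-Q_0,&C_{22}&=O-P_0-P_2-Q_2 .
\end{aligned}$$
No two of the seven decoding matrices are proportional.

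Call $\{P_i,Q_i\}$ the *$i$th left edge* and $\{Q_{i+1},P_{i+2}\}$ the *$i$th right edge*. These six edges form a hexagon, with $O$ as its hub. Left edge $i$ is disjoint from right edge $i$ and shares one vertex with each other right edge. The left factors on a left edge differ by $x$. The right factors on a right edge differ by $y$.

### 4.2. Five backups for three erasures

Let $\mathbb F$ be algebraically closed, of characteristic other than $2,3,5$. Let $\omega$ be a primitive cube root of unity, and choose $\lambda,\mu$ with
$$\lambda+\mu=1,\qquad\lambda\mu=2/3 .$$
Define linear forms $f,p_1,p_2$ and $g,q_1,q_2$ by
$$x_i=f+\omega^ip_1+\omega^{2i}p_2,\qquad y_i=g+\omega^{i+1}q_1+\omega^{2i+2}q_2 .$$
Put $f':=f-x$ and $g':=g-y$, and let
$$\begin{aligned}
p_0&:=\omega\mu f+\omega^2\lambda f',&p_3&:=\omega^2\lambda f+\omega\mu f',\\
q_0&:=\omega^2\mu g+\omega\lambda g',&q_3&:=\omega\lambda g+\omega^2\mu g'.
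\end{aligned}$$
Consider the cubics $p(z):=\sum p_kz^k$ and $q(z):=\sum q_kz^k$, and write $p(z)q(z)=\sum_{k=0}^6m_kz^k$.

**Lemma 7.** *Strassen's products determine the three middle coefficients:*
$$\begin{aligned}
3m_2&=\textstyle\sum_i(\mu\omega^{i+2}P_i+\lambda\omega^{i+1}Q_i),\\
3m_3&=O-\textstyle\sum_i(P_i+Q_i),\\
3m_4&=\textstyle\sum_i(\lambda\omega^{1-i}P_i+\mu\omega^{2-i}Q_i).
\end{aligned}$$

*Proof.* Let $\hat P_k:=\frac13\sum_i\omega^{-ik}P_i$, and define $\hat Q_k$ likewise. Expanding gives
$$\begin{aligned}
\hat P_0&=fg+\omega^2p_1q_2+\omega p_2q_1,\\
\hat P_1&=\omega fq_1+p_1g+\omega^2p_2q_2,\\
\hat P_2&=\omega^2fq_2+p_2g+\omega p_1q_1 .
\end{aligned}$$
The $\hat Q_k$ are obtained by replacing $f,g$ with $f',g'$ and exchanging $\omega$ with $\omega^2$. Since $\lambda+\mu=1$,
$$\begin{aligned}
\omega^2\mu\hat P_2+\omega\lambda\hat Q_2&=p_0q_2+p_1q_1+p_2q_0=m_2,\\
\omega\lambda\hat P_1+\omega^2\mu\hat Q_1&=p_1q_3+p_2q_2+p_3q_1=m_4 .
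\end{aligned}$$
Next, $\lambda^2+\mu^2=-1/3$ and $O=(f-f')(g-g')$. Therefore
$$p_0q_3+p_3q_0=-\tfrac23(fg+f'g')-\tfrac13(fg'+f'g)=\tfrac13O-fg-f'g'.$$
Adding $p_1q_2+p_2q_1$ gives $m_3=\frac13O-\hat P_0-\hat Q_0$. ∎

Choose $\rho\ne0$, and hire five backups to compute
$$T_\tau:=p(\tau)\,q(\tau),\qquad\text{where }\tau^5=\rho^5 .$$
Reduction modulo $z^5-\rho^5$ does not disturb the three middle coefficients. This is the familiar wrap-around trick for middle products; see [HQZ04]. Hence
$$5m_k=\sum_\tau\tau^{-k}T_\tau\qquad(k=2,3,4). \tag{4}$$

**Proposition 8.** *For all but finitely many $\rho$, any nine of the twelve products $O,P_i,Q_i,T_\tau$ determine all twelve. Five backups with this property also exist over $\mathbb R$.*

*Proof.* Lemma 7 and (4) give three parity checks. Up to scalars, the columns of the check matrix are
$$(0,1,0)\ \text{ for }O,\qquad\Bigl(\theta,-1,\frac2{3\theta}\Bigr)\ \text{ for the hexagon},\qquad(\tau^2,\tau,1)\ \text{ for }T_\tau,$$
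where $\theta$ runs over the six numbers $\lambda\omega^i$ and $\mu\omega^i$. We show that no three of these points of the projective plane are collinear.

We have $\lambda^3+\mu^3=-1$ and $(\lambda^3-\mu^3)^2=-5/27$. So $\lambda^6\ne\mu^6$, and the six values of $\theta^2$ are distinct. Thus the hexagon gives six distinct points, no two of them collinear with $(0,1,0)$. They lie on a smooth conic, so no three are collinear. The five backups also lie on a smooth conic.

For one backup and two of Strassen's points, collinearity is a nontrivial polynomial condition on $\rho$, because no line contains that conic. The backups at $\rho\zeta$ and $\rho\zeta'$ are collinear with a point $(c_1,c_2,c_3)$ exactly when
$$c_1-(\zeta+\zeta')c_2\,\rho+\zeta\zeta'c_3\,\rho^2=0 .$$
This condition is also nontrivial, since two fifth roots of unity cannot sum to zero. So only finitely many $\rho$ fail.

Over $\mathbb C$, conjugating coefficients exchanges $\lambda$ with $\mu$, $p_k$ with $p_{3-k}$, and $q_k$ with $q_{3-k}$. Choose $|\rho|=1$. Then $\tau^{-3/2}p(\tau)$ and $\tau^{-3/2}q(\tau)$ are real linear forms. ∎

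So nine out of twelve workers suffice, where the Pluto code needs ten out of thirteen.

### 4.3. One backup per further erasure

For more erasures we pass a curve of arithmetic genus one through Strassen's seven products. Interpolation on curves is due to Chudnovsky and Chudnovsky [CC88]. Our curve is singular, so polynomials in one variable are enough to describe it.

**Proposition 9.** *Over an infinite field, Strassen's algorithm admits any number of backups, three or more, such that any ten workers suffice. In particular $10+e$ workers are $e$-resilient.*

*Proof.* The maps $z\mapsto1-z$ and $z\mapsto1/z$ generate a group of order six. Take an orbit of six distinct points, and label it so that
$$z_i'=1-z_i,\qquad z_{i+1}=1/z_i'.$$
Let $d(z):=z^2-z+1$. Its roots are fixed by $z\mapsto1/(1-z)$, so they are not in the orbit. The function $1/d$ is invariant under $z\mapsto1-z$, and $z/d$ is invariant under $z\mapsto1/z$. Both have degree two. So $1/d$ takes three distinct values on the pairs $\{z_i,z_i'\}$, and $z/d$ takes three distinct values on the pairs $\{z_i,z_{i-1}'\}$.

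By interpolation there are polynomials $\alpha,\beta$ of degree at most two, with linear forms as coefficients, such that
$$a(z):=\alpha(1/d)+zx,\qquad b(z):=\beta(z/d)+zy$$
satisfy $a(z_i)=(z_i-z_i')x_i$ and $b(z_i)=(z_i-z_{i-1}')y_i$. Invariance then gives
$$a(z_i')=(z_i-z_i')(x_i-x),\qquad b(z_{i-1}')=(z_i-z_{i-1}')(y_i-y).$$

Now $F:=d^4ab$ is a polynomial in $z$ of degree $10$. Its leading coefficient is $O$. Its values at $z_i$ and $z_i'$ are nonzero multiples of $P_i$ and $Q_i$. Modulo $d$, the polynomial $d^2a$ is constant and $d^2b$ is a multiple of $z^2$. So for every $A,B$, the polynomial $F$ lies in the ten-dimensional space
$$\mathcal L:=\mathbb Fz^2+d\cdot\mathbb F[z]_{\le8}.$$

The coefficient of $z^{10}$ and the six evaluations are independent functionals on $\mathcal L$. Add backups $a(\zeta)b(\zeta)$ one at a time, keeping every set of at most ten functionals independent. To do so, pick for each set of at most nine current functionals a nonzero element of $\mathcal L$ that they kill, and let $\zeta$ avoid the roots of these polynomials and of $d$. Any ten workers then determine $F$, and hence all seven products. ∎

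At $e=4$ this uses fourteen workers, while EPC uses thirteen. The next section shows that the extra worker cannot be avoided.

## 5. Six Backups and Four Erasures

Given $\tau\in\mathbb F^6$ with distinct coordinates, let $\Pi_j:=\operatorname{span}(1,\tau,\dots,\tau^j)$. These are Reed–Solomon codes. There is an invertible vector $\nu$ with $\Pi_j^\perp=\nu\Pi_{4-j}$ for $0\le j\le4$. A subspace has *full support* if no coordinate vanishes on all of it.

The next lemma is a small instance of the principle that codes with very small products are Reed–Solomon; see [MZ15].

**Lemma 10.** *Let $W,D\subseteq\mathbb F^6$ have dimensions $3$ and $4$, with $W+\tau W\subseteq D$. Suppose $D$ and $D^\perp$ have full support. Then $W=w\Pi_2$ and $D=w\Pi_3$ for an invertible $w$.*

*Proof.* The space $W_1:=\{w\in W:\tau w\in W\}$ has codimension at most one in $W$. So multiplication by $\tau$, as a map $W_1\to W/W_1$, kills some $w\ne0$. Then $w\Pi_2\subseteq W$ and $w\Pi_3\subseteq D$.

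If $w$ had weight at most four, $D$ would contain a unit vector, and $D^\perp$ would not have full support. So $w$ has weight at least five, and both inclusions are equalities. As $D$ has full support, $w$ is invertible. ∎

**Proposition 11.** *Over any field, Strassen's algorithm with six backups is not $4$-resilient.*

*Proof.* Suppose it is, with $\mathbb F$ algebraically closed. Let $H$ be the four-dimensional space of Lemma 3.

A codeword of weight $j\in\{1,2,3\}$ would give, by Lemma 2, a $(5-j)$-resilient scheme with $13-j$ workers. Theorem 5 forbids this. A codeword supported on an edge and two backups is killed by $\delta$. It vanishes on the edge, since the two decoding matrices there are independent, and so it is zero. Lemma 3(a) now gives
$$H|_S=\mathbb F^S\quad\text{if }|S|\le3,\text{ or if }S\text{ is an edge and two backups.} \tag{5}$$

A bar will denote restriction to the six backups. It is injective on $H$, because Strassen's products are independent. So $G:=\bar H^\perp$ is a plane. Any codeword vanishing on Strassen's seven restricts to an element of $G$.

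For $i=0,1,2$ we use the following objects, whose properties are read off from Section 4.1.

- The vector $u_i\in U$ equals $1$ on left edge $i$ and $0$ on the other five Strassen products. The vector $v_i\in V$ does the same for right edge $i$.
- The plane $U_i\subseteq U$ vanishes on right edge $i$. Its elements that also vanish at $O$ are the multiples of $u_i$. Likewise $V_i\subseteq V$ vanishes on left edge $i$, and its elements vanishing at $O$ are the multiples of $v_i$.
- The planes $H_i,H_i'\subseteq H$ vanish on left edge $i$ and on right edge $i$, respectively.

*Step 1: the vectors $\bar u_i$ and $\bar v_i$ are invertible.* For $h\in H$, the vector $hu_i$ is orthogonal to $V$, so it is a linear relation among right factors. By (5), $h$ takes arbitrary values on left edge $i$. Hence the two right factors on that edge lie in the span of the right factors of the backups in the support of $\bar u_i$. The right factors of the hexagon span all linear forms. So $\dim\bar V=4$, and $K:=\bar V^\perp$ is a plane.

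If $h\in H_i$ is nonzero, then $hu_i$ is supported on the backups, and it is nonzero by Lemma 3(b). Thus $\bar u_i\bar H_i=K$. By (5), $\bar H_i$ has full support. So each $\bar u_i$ has the same support as $K$. The right factors on this support span four dimensions and satisfy two independent relations. The support therefore has six elements.

Exchanging left and right, $\dim\bar U=4$ and each $\bar v_i$ is invertible. Put $K':=\bar U^\perp$, $w_i:=1/\bar v_i$, and $w_i':=1/\bar u_i$. The codewords in $v_iU_i$ and in $u_iV_i$ vanish on Strassen's seven. Altogether,
$$\bar H_i'=w_iK',\qquad\bar U_i=w_iG,\qquad\bar H_i=w_i'K,\qquad\bar V_i=w_i'G. \tag{6}$$

*Step 2: the space $W:=\operatorname{span}(w_0,w_1,w_2)$ has dimension three.* The $w_i$ are pairwise independent, because the $\bar v_i$ are. Suppose $\dim W=2$.

Let $\kappa\in K'$, $g\in G$, and $w\in W$. By (6), $\kappa w$ extends uniquely to an element $[\kappa w]$ of $H$, and $gw$ extends uniquely to an element $[gw]$ of $U$. By (5) we can fix $\kappa$ so that $[\kappa w_0]$ is nonzero at $O$. We can also fix $g\ne0$ so that $[gw_0]$ vanishes at $O$. Consider the alternating bilinear map
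$$\Delta(w,\tilde w):=[\kappa w][g\tilde w]-[\kappa\tilde w][gw]\in V^\perp .$$
Its values vanish on the backups. Moreover $\Delta(w_i,w_j)$ vanishes on right edges $i$ and $j$.

Since $W$ is a plane, the three vectors $\Delta(w_i,w_j)$ with $i<j$ differ by nonzero scalar factors. So they vanish on the whole hexagon. A vector of $V^\perp$ supported at $O$ is zero, whence $\Delta=0$. Reading $\Delta(w_0,w_i)=0$ at $O$ shows that every $[gw_i]$ vanishes at $O$. So $[gw_i]$ is a nonzero multiple of $u_i$. The three independent vectors $\bar u_i$ then lie in $gW$, a contradiction.

By symmetry, $W':=\operatorname{span}(w_0',w_1',w_2')$ also has dimension three.

*Step 3: the checks are cubics.* By (5), no nonzero vector of $K'=\bar v_0\bar H_0'$ has two zeros. So $K'=\kappa\Pi_1$, for an invertible $\kappa$ and some $\tau$ with distinct coordinates. The space $\bar H$ has full support by (5). So does $G$, which contains $\bar u_0\bar v_0$. Lemma 10, with $D=\bar H/\kappa$, gives
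$$W=w\Pi_2,\qquad\bar H=\eta\Pi_3,\qquad G=(\nu/\eta)\Pi_1,\qquad\text{where }\eta:=\kappa w .$$
Both $\bar V$ and $K$ have full support by Step 1. Lemma 10, applied to $W'$ and $D=(\eta/\nu)\bar V$, gives $W'=w'\Pi_2$ and $K=(\eta/w')\Pi_1$.

Write $w_i=wX_i$ and $w_i'=w'Y_i$ with $X_i,Y_i\in\Pi_2$. Then (6) becomes
$$\bar H_i=\eta Y_i\Pi_1,\qquad\bar H_j'=\eta X_j\Pi_1 .$$

*Step 4: a quintic with six roots.* For $j\le5$, regard $\Pi_j$ as the binary forms of degree $j$, so that $\infty$ may be a root.

Let $s$ be the vertex shared by left edge $i$ and right edge $j\ne i$. By (5), $H_i\cap H_j'$ is a line, and $H_i+H_j'$ consists of all elements of $H$ vanishing at $s$. The nonzero intersection forces $Y_i$ and $X_j$ to have a common root $\theta_s$. Comparing dimensions, a check in $H$ vanishes at $s$ exactly when its cubic vanishes at $\theta_s$. By (5), the six points $\theta_s$ are distinct.

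Finally, $\bar u_i\bar v_i$ lies in $G$, so it equals $(\nu/\eta)L_i$ for a nonzero $L_i\in\Pi_1$. Therefore
$$L_iX_iY_i=\frac{\eta}{\nu ww'}\quad\text{in }\mathbb F^6,\qquad i=0,1,2 .$$
These three quintics agree at six points, so they are one and the same nonzero quintic. It vanishes at all six $\theta_s$, which is impossible. ∎

**Theorem 12.** *Let $\mathbb F$ be $\mathbb R$, or an algebraically closed field of characteristic other than $2,3,5$. The least number of workers in an $e$-resilient scheme containing Strassen's seven products is*
$$7,\ 9,\ 11,\ 12\quad\text{for }e=0,1,2,3,\qquad\text{and}\qquad10+e\quad\text{for }e\ge4 .$$
*The lower bounds hold over every field. For $e\ne3$ they are attained over every infinite field.*

*Proof.* Lemma 1 and Propositions 8 and 9 give the constructions. Theorem 5 gives the lower bounds for $e\le3$, and at least $9+e$ workers for $e\ge4$. If $9+e$ sufficed, deleting $e-4$ backups would contradict Proposition 11. ∎

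This completes the $2\times2$ case. We turn to larger matrices.

## 6. Rigid Recursion, Twisted Recursion

### 6.1. Checksums are optimal

The $k$-fold Strassen recursion is the $k$th tensor power of the algorithm. Its products are indexed by words of length $k$ in the seven letters $O,P_i,Q_i$. The factors and the decoding matrix of a word are the tensor products of those of its letters.

**Theorem 13.** *Let $n=2^k$ and $e\le n$. Over any field, making the $k$-fold Strassen recursion $e$-resilient takes at least $en$ backups. Over an infinite field, $en$ suffice.*

*Proof.* Sufficiency is Lemma 1.

For $\iota\in\{0,1\}^k$, let $S_\iota$ be the set of the $n$ words whose $j$th letter lies on left edge $\iota_j$ for every $j$. The decoding matrices of these words are independent. So $S_\iota$ supports no nonzero codeword of weight at most $e$, and $\dim\mathcal C^\perp|_{S_\iota}\ge e$.

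Let $A^{(i)}$ be the $2\times2$ matrix on which $x_i=1$ and the other three basis forms vanish. At $A=A^{(\iota_1)}\otimes\dots\otimes A^{(\iota_k)}$, the left factor of a word is $1$ if the word lies in $S_\iota$, and $0$ otherwise. Substitute this $A$ into the relation $\sum_sh_sa_s(A)b_s=0$, where $h\in\mathcal C^\perp$. We find that
$$\sum_{s\in S_\iota}h_sb_s\in\operatorname{span}(\text{right factors of the backups}).$$

The right factors on left edges $0$ and $1$ are $y_0$, $y_1-y$, $y_1$, $y_2-y$, which are independent. So the $n^2$ forms $b_s$ with $s\in\bigcup_\iota S_\iota$ are independent. The $n$ sets $S_\iota$ therefore contribute independent subspaces, each of dimension at least $e$. ∎

Thus the Pluto codes with $53$, $57$, and $61$ workers are optimal extensions of the squared algorithm. The range $e\le n$ cannot be enlarged when $k=1$, by Proposition 8.

The same method shows that the Pluto codes with $26$ and $29$ workers are optimal extensions of Laderman's algorithm [Lad76].

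**Proposition 14.** *For $e\le2$, making Laderman's algorithm $e$-resilient takes at least $3e$ backups.*

*Proof.* Number the products as in [Lad76] and [WD20, Section 4], and let $E_{ij}$ be the matrix units. For $h\in\mathcal C^\perp$, the form $\varphi_{ij}:=\sum_{s\le23}h_sa_s(E_{ij})b_s$ lies in the span of the backups' right factors. Laderman's list gives the following.

| Form | Rows of $B$ involved | Two of its values |
|---|---|---|
| $\varphi_{12}$ | $2$ | $h_1$ at $E_{22}$, and $h_{19}$ at $E_{21}$ |
| $\varphi_{21}$ | $1,2$ | $h_2$ at $E_{11}+E_{12}$, and $h_{21}$ at $E_{13}$ |
| $\varphi_{23}$ | $2,3$ | $h_{17}$ at $E_{31}+E_{33}$, and $h_{20}$ at $E_{32}$ |

In each line the two products have independent decoding matrices. So, as $h$ varies, the three families span at least $e$ dimensions on rows $2$, $1$, and $3$, respectively. The pattern is triangular, so these dimensions add. ∎

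### 6.2. Changing bases

The proof of Theorem 13 relies on all recursive calls using the same coordinates. We now drop that assumption.

Let $L,R$ be invertible $b\times b$ matrices. To *twist* an algorithm with $b\times b$ output is to run it through the identity
$$XY=L\bigl((L^{-1}X)(YR^{-1})\bigr)R .$$
This keeps the number of products and replaces each decoding matrix $Z$ by $LZR$. Our backups will compute two matrix-valued checksums, as in the Charon construction of [WD20]. The twists give them a worst-case guarantee quadratic in $b$.

**Theorem 15.** *Let $\mathbb F$ be infinite and let $b$ be a multiple of $4$. Run any algorithm $\langle\ell,m,n;r\rangle$ on $b\times b$ blocks, and compute each block product by a copy of any algorithm $\langle b,b,b;r'\rangle$. The copies can be twisted so that $2\operatorname{rank}\langle b,mb,b\rangle$ backups make the $rr'$ products $(b^2/8)$-resilient.*

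*Proof.* Write $C=\sum_sZ_s\otimes S_s$, where the $S_s$ are the block products. Drop zero terms from this sum and merge terms with proportional $Z_s$. Merged copies will share a twist. So the $Z_s$ are nonzero and pairwise independent.

For $i=1,2$, take a generic row $g_i$ and column $h_i$, and let backups compute
$$\bigl((g_i\otimes I)A\bigr)\bigl(B(h_i\otimes I)\bigr)=\sum_s(g_iZ_sh_i)\,S_s .$$
Each checksum has type $\langle b,mb,b\rangle$. Compute it by an optimal algorithm, also twisted. Count the two checksums among the symbols $S_s$. The two equations then read $\sum_s\Lambda_s\otimes S_s=0$ with $\Lambda_s\in\mathbb F^2$. The functionals $Z\mapsto gZh$ span all functionals, so by genericity the $\Lambda_s$ are pairwise independent.

Fix a set of at most $b^2/8$ erased workers. Let $\mathcal E_s$ be the span of the untwisted decoding matrices of the erased workers that serve $S_s$. Then $\sum_s\dim\mathcal E_s\le b^2/8$. A codeword supported on the erased workers decodes to matrices $X_s\in L_s\mathcal E_sR_s$ with $\sum_s\Lambda_s\otimes X_s=0$. It is killed by $\delta$ if all $X_s$ vanish. So it suffices that
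$$\text{the subspaces }\Lambda_s\otimes L_s\mathcal E_sR_s\text{ be independent.} \tag{7}$$

Condition (7) is Zariski open in the twists, and there are finitely many erasure sets. It is therefore enough to satisfy (7) for one set at a time, over the algebraic closure. Independence is also open on a product of Grassmannians. So we may replace each $\mathcal E_s$ by any point of the closure of its $\mathrm{GL}_b\times\mathrm{GL}_b$-orbit.

Borel's theorem [Bor56] says that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. (It is used in a similar way for border rank in [LM17].) We may thus assume that $\mathcal E_s$ is stable under invertible upper triangular matrices on the left and lower triangular ones on the right. Such a space is spanned by matrix units whose positions form a Young diagram.

By Lemma 17 in the appendix, there are permutation matrices $L_s,R_s$ such that each position is used by at most two diagrams. Any two $\Lambda_s$ are independent, so (7) holds position by position. ∎

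**Corollary 16.** *Let $\mathbb F$ be infinite, $n=2^k$, and $1\le e\le n^2/8$. After twisting the calls at one level of the Strassen recursion, its $7^k$ products can be made $e$-resilient with $O(ne^{0.904})$ backups. For every $\varepsilon>0$ there is a $c>0$ such that $O(ne^{1/2+\varepsilon})$ backups suffice when also $e\le n^c$.*

*Proof.* Let $b$ be the least power of two with $b^2\ge8e$. Then $4\le b\le n$ and $b^2<32e$. Theorem 15 asks for $2\operatorname{rank}\langle b,n,b\rangle$ backups. Strassen's algorithm gives $\operatorname{rank}\langle b,n,b\rangle\le(n/b)\,b^{\log_27}$, which proves the first claim.

Lotti and Romani [LR83] showed that for each $\varepsilon>0$ there is a $j$ with $\operatorname{rank}\langle b,b^j,b\rangle=O(b^{j+1+\varepsilon})$. So $\operatorname{rank}\langle b,n,b\rangle=O(nb^{1+\varepsilon})$ whenever $b^j=O(n)$. Take $c=1/j$. ∎

Remark: The exponent $1/2$ cannot be lowered if the backups serve only to compute linear functions $\operatorname{tr}(DC)$ of the output. At least $e$ independent matrices $D$ are needed, since $e$ products with independent decoding matrices may be erased. If their rows span $\alpha$ dimensions and their columns span $\beta$, then $\alpha\beta\ge e$. The backups' left factors must span at least $n\alpha$ dimensions, and their right factors at least $n\beta$. So there are at least $n\sqrt e$ backups.

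## 7. Conclusions and Discussion

The table lists the numbers of workers for $2\times2$ matrices over $\mathbb R$ or $\mathbb C$.

| Stragglers | $0$ | $1$ | $2$ | $3$ | $4$ | $e\ge4$ |
|---|---|---|---|---|---|---|
| Pluto [WD20] | 7 | 9 | 11 | 13 | 15 | $7+2e$ |
| Second code of [YMA20] | 13 | 14 | 15 | 16 | 17 | $13+e$ |
| **Optimum containing Strassen** | **7** | **9** | **11** | **12** | **14** | $10+e$ |
| EPC [YMA20] | 9 | 10 | 11 | 12 | 13 | $9+e$ |
| **Optimum** | **7** | **9** | **11** | **12** | **13** | $9+e$ |

Keeping Strassen's products is free for up to three stragglers and costs exactly one worker afterwards. In return, the manager decodes with additions and subtractions alone whenever those seven arrive on time.

Several cases remain open. We have not decided whether Strassen's algorithm has a $3$-resilient twelve-worker extension over $\mathbb Q$, or in characteristic $2$, $3$, or $5$. Theorem 13 does not give the exact price for $e>n$. Corollary 16 is an asymptotic statement, and its first bound beats $en$ only for very large $e$. Finally, we have not shown that arbitrary backups for a twisted recursion must number at least $n\sqrt e$.

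## Appendix A. Packing Young Diagrams

**Lemma 17.** *Let $b$ be a multiple of $4$. Take Young diagrams in the $b\times b$ grid with at most $b^2/8$ cells in total. One can permute rows and columns, separately for each diagram, so that no cell of the grid is covered more than twice.*

*Proof.* Call a row or column of a diagram *long* if it has more than $b/2$ cells. In total there are fewer than $b/4$ long rows and fewer than $b/4$ long columns. Reserve $b/4$ rows and $b/4$ columns of the grid. Give each long row its own reserved row, and each long column its own reserved column. Deleting the long lines of a diagram leaves a Young diagram, its *core*, with at most $b/2$ rows and at most $b/2$ columns.

Lay the nonempty cores one at a time on a strip with $3b/4$ rows and unboundedly many columns. Start each core in the first column with at least $b/2$ vacant cells, and send its rows to rows of those cells. Starting columns never decrease, so a row vacant in that column is vacant from there on. Hence the cores do not overlap.

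Every column before the last starting column has more than $b/4$ occupied cells. So there are fewer than $b/2$ such columns, and at most $b$ columns are used in all. Reduce column indices modulo $3b/4$, and identify the result with the unreserved part of the grid. The columns of each core stay distinct, and each unreserved cell is covered at most twice.

For each diagram, extend these assignments to permutations in any way. Cells outside the cores land on reserved lines. A cell on a reserved line can be covered only by the long row assigned to its row and the long column assigned to its column. ∎
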